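# Plausible Deniability without Log-Probabilities: The Value of a Language Model's Own Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

PD-RAG makes retrieval-augmented generation (RAG) differentially private using a language model's own sampling randomness, but its privacy test needs log-probabilities. We give an answer-level mechanism, **SPD-RAG**, that needs only independent next-token samples at chosen prefixes. For answers of $n$ tokens, with at most $V$ possible tokens per step, it draws $\tilde O(nV)$ samples per document group in expectation. Estimating the probabilities themselves takes $\Omega(n^2)$.

With $O(\log(1/\delta)/\varepsilon)$ groups, a number independent of $n$, SPD-RAG is $(\varepsilon,\delta)$-private for every such model. It releases its answer with probability 0.99 when the groups' answer distributions are within squared Hellinger distance $c/\log(1/\delta)$ of one another, for a small constant $c$.

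We then determine what the model's randomness is worth. Take binary tokens, constant $\varepsilon$, $\delta=n^{-2}$ and a sufficiently large polylogarithmic number of groups. Reproducing a distribution shared by all groups takes $\tilde\Theta(n)$ samples if privacy may rely on the model's coins, and $\tilde\Theta(n^{3/2})$ if it must hold for every value of those coins.

## 1 Introduction

A RAG system can reveal the documents behind its answers. Private RAG methods usually divide the documents into groups and pay a privacy cost for each released token. Bao, Jin, Bindschaedler and Cai [4] avoid this cost with PD-RAG. It samples a whole answer from one group and releases it if enough other groups assign it a similar probability.

Their work raises two questions. The first, which they leave open, is whether the method extends to APIs that return no probabilities. One could estimate the probabilities by sampling. However, estimating the probability of an $n$-bit string to a small constant relative error takes $\Theta(n^2)$ prefix-conditional samples [1].

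The second question concerns the idea behind the method. Voting and keyword methods [15, 20] treat sampled text as sensitive data and supply their own noise. Does relying on the model's randomness achieve anything that such methods provably cannot?

We answer both questions. Our starting point is that a privacy test need not measure most of the log-likelihood ratio between two groups. Its large terms are cheap to measure. Its small terms nearly cancel when their total variance is small, and that variance can be checked with nearly linear work.

Our contributions:

- **A sample-only privacy test.** SPD-RAG has a worst-case guarantee of the same form as PD-RAG's, with no dependence on answer length, at $\tilde O(nV)$ queries per group (Theorem 1).
- **Answer rates.** It suffices that the answer comes from one of $O(\log(1/\delta)/\varepsilon)$ closely agreeing groups, whatever the other groups do. With $e^{O(\sqrt{\log(1/\delta)})}/\varepsilon$ groups, SPD-RAG releases on every input the answers for which PD-RAG finds a constant fraction of similar groups, except with any chosen constant probability (Theorem 2).
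- **A tight separation.** With polylogarithmically many groups, giving up the model's randomness raises the query exponent from $1$ to exactly $3/2$ (Theorems 3 and 4).

Table 1: Queries needed to privately reproduce a distribution shared by all groups, in the setting of Corollary 1.

| Access | Privacy requirement | Queries |
|---|---|---|
| Next-token samples | May use the model's coins | $\tilde\Theta(n)$ |
| Next-token samples | Holds with the model's coins fixed | $\tilde\Theta(n^{3/2})$ |
| Whole answers only | Either | $2^{\Omega(n)}$ |

## 2 Background and Related Work

**Differential Privacy.** We use the standard definition.

**Definition 1.** *A mechanism $\mathcal F$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal F(x)\in S]\le e^\varepsilon\Pr[\mathcal F(x')\in S]+\delta$ for all neighboring inputs $x,x'$ and all sets $S$.*

**Plausible Deniability.** Privacy tests originate with Bindschaedler, Shokri and Gunter [5]. PD-RAG [4] bins the groups' log-probabilities and counts the groups that share a bin with the generating group. We keep its noisy threshold, its ceiling on the pass probability, and the outline of its privacy proof. We replace the bins by core numbers [19] in a similarity graph. FriendlyCore [21] also uses a pairwise predicate for private aggregation.

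**Existing Private Generation Methods.** Token-level methods that exploit sampling randomness, such as [3, 11], read next-token probabilities. The privacy proofs of voting and keyword methods [15, 20] hold for arbitrary model outputs. The same is true of Hot PATE [8] when it estimates probabilities by repeated sampling. Theorem 3 applies to any mechanism with this property. Raskhodnikova et al. [17] study how many records private sampling needs. Here the number of groups is small, and each can be queried adaptively without limit.

**Prefix-Conditional Sampling.** Adar [1] builds an explicit approximation of a distribution on $\{0,1\}^n$ using $O(n^2)$ samples per evaluation, and proves the matching lower bound for estimating probabilities. Running PD-RAG on these approximations is the best route we know from earlier results with this few groups. Both of our upper bounds improve on it polynomially. Without privacy, equivalence can be tested with nearly linearly many prefix queries [2], and Price et al. [16] study distance estimation between autoregressive models. Our audit, like such testers, spreads its samples across scales, following Levin's strategy (see [12]).

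## 3 Plausible Deniability from Samples

### 3.1 Setup and Problem Statement

**Models.** A *model* $p$ assigns a distribution $p(\cdot\mid u)$ on a finite vocabulary $\Sigma$ to every prefix $u$ of length less than $n$. Answers are padded to length $n$, and $p(y)=\prod_t p(y_t\mid y_{<t})$. Every next-token distribution has support at most $V$, a public bound. One may take $V=|\Sigma|$, or use top-$V$ sampling.

**Access.** For a fixed user question, the $m$ document groups induce models $p_1,\dots,p_m$. A *query* $(j,u)$ returns a fresh independent token from $p_j(\cdot\mid u)$.

**Threat model.** Two ensembles are neighbors if they differ in one $p_j$. This gives document-level privacy under random partitioning whenever substituting a document changes at most one retrieved document [4, Appendix B.1]. The adversary sees the output, but not the queries.

**Distances.** Let $h^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Write $H^2(p,q)$ for this quantity between the answer distributions of two models. Define

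$$\Lambda_{ij}(y)=\log\frac{p_i(y)}{p_j(y)},\qquad \Delta_{ij}(y)=\sum_{t=1}^n h^2\big(p_i(\cdot\mid y_{<t}),\,p_j(\cdot\mid y_{<t})\big).$$

Logarithms are natural, $C$ is a sufficiently large absolute constant, and $\tilde O$ hides polylogarithmic factors in all parameters.

### 3.2 Testing Similarity from Samples

The test has parameters $\gamma,D>0$ and $\nu,\eta\in(0,\frac12]$. Set

$$L=D+\log\tfrac4\nu,\quad a=\sqrt{D/L},\quad w=2^{17}\sqrt{DL},\quad \ell=\Big\lceil C\log\tfrac{nV}{a\nu}\Big\rceil,\quad \kappa=\lceil \ell/a^2\rceil .$$

The margin $w$ does not depend on $n$ or $V$. Given an answer $y$, each group $j$ computes a *sketch* in two parts.

- **Token scores.** For each $t$, query $(j,y_{<t})$ until $y_t$ has appeared $\kappa$ times. Let $\hat p_{j,t}$ be $\kappa$ divided by the number of queries made. The group *aborts* if the total over all $t$ would exceed $\kappa nV/\eta$.
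- **Audit.** For each $t$, run $\ell$ independent rounds. Each round has a level $\theta=64D\max\{U,1/(2n)\}$, where $U$ is uniform on $[0,1]$ and shared by all groups. The group records the empirical distribution of $\lceil16V\ell/\theta\rceil$ queries to $(j,y_{<t})$.

Since $\mathbb E[1/\theta]=(1+\log 2n)/(64D)$, a sketch takes $\tilde O\big(nV(1+1/D)/\eta\big)$ queries in expectation.

An audit round raises an *alarm* for $(i,j)$ if the two empirical distributions have $h^2\ge\theta$. We estimate $\Lambda_{ij}$ by hard thresholding, as in [10]:

$$\hat\Lambda_{ij}=\sum_t\hat\lambda_t\,\mathbf 1\{|\hat\lambda_t|>2a\},\qquad \hat\lambda_t=\log(\hat p_{i,t}/\hat p_{j,t}).$$

**Definition 2** (Similarity Graph). *Distinct groups $i,j$ are* adjacent *if neither aborts, the pair raises at most $\ell/4$ alarms in total, and $|\hat\Lambda_{ij}|\le\gamma+w$. The* core number *$\tau_i$ is the largest $c$ such that $i$ lies in a subgraph of minimum degree at least $c$.*

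Sampled similarity is not transitive, so it does not define bins. Core numbers retain the two properties of bin counts that the privacy proof needs.

### 3.3 The SPD-RAG Algorithm

As in [4], the decision uses an integer threshold $K$, a ceiling parameter $\psi\in(0,1)$, and integer noise with $\Pr[Z=z]\propto\beta^{-|z|}$ for some $\beta>1$.

**Algorithm 1** SPD-RAG

1. Choose a seed group $i\in[m]$ uniformly and sample $y\sim p_i$.
2. Using fresh queries, compute every group's sketch of $y$.
3. Form the similarity graph, compute $\tau_i$, and draw $Z$.
4. If $\tau_i+Z\ge K$, release $y$ with probability $1-\psi$. In all other cases output $\perp$.

A released answer is an unedited sample from one group. The symbol $\perp$ can be replaced by a data-independent answer.

### 3.4 Privacy Analysis

**Theorem 1** (Privacy and Cost). *For every integer $1\le r<K$, Algorithm 1 is $(\varepsilon,\delta)$-DP with*

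$$e^\varepsilon=\max\Big\{\beta\Big(1+\frac{e^{\gamma+2w}}r\Big),\ \beta+\frac1{m\psi}\Big\},\qquad \delta=\frac{\beta^{-(K-r)}}m+\nu .$$

*It makes $\tilde O\big(mnV(1+1/D)/\eta\big)$ queries in expectation.*

Privacy needs no agreement among the groups. For released answers, the bound is essentially that of [4, Theorem 1], with $\gamma$ enlarged by $2w$ and $\delta$ by $\nu$.

### 3.5 Answer Rate

Call $\{j:\lfloor\log p_j(y)/\gamma\rfloor=\lfloor\log p_i(y)/\gamma\rfloor\}$ the *bin* of the seed $i$. This is the set that PD-RAG computes from exact log-probabilities.

**Theorem 2** (Answer Rate). *Let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. In each case below, the parameters can be set, independently of the ensemble, so that Algorithm 1 is $(\varepsilon,\delta)$-DP and has the stated properties.*

*(a) Let $\delta\le\eta\le\frac12$ and $m\ge m_0:=C(\log(1/\delta)+1/\eta)/\varepsilon$. Let $B$ be any set of at least $m_0$ groups, and let $\bar H^2$ be the average of $H^2(p_i,p_j)$ over $i,j\in B$. Then*

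$$\Pr[\perp\mid \text{seed}\in B]=O\big(\eta+\bar H^2\log(1/\delta)\big).$$

*The expected cost is $\tilde O(mnV/\eta)$.*

*(b) Fix constants $\gamma>0$ and $\rho,\eta_0\in(0,1)$. There is a constant $C'$ such that, if $m\ge e^{C'\sqrt{\log(1/\delta)}}/\varepsilon$, then on every ensemble*

$$\Pr[\text{the seed's bin has at least }\rho m\text{ groups and the output is }\perp]\le\eta_0 .$$

*The expected cost is $\tilde O(mnV)$.*

Appendices A and B prove Theorems 1 and 2.

## 4 The Value of the Model's Randomness

### 4.1 Setup

Our lower bounds require accuracy only under perfect agreement. Call a mechanism **faithful** if, whenever $p_1=\dots=p_m=p$, its output is within total variation distance $1/20$ of $p$. Its *cost* is its worst-case expected number of queries. By Theorem 2(a), SPD-RAG is faithful with $O(\log(1/\delta)/\varepsilon)$ groups.

To describe mechanisms that do not rely on the model's randomness, we fix the responses in advance.

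**Definition 3** (Fixed-Coin Privacy). *A* table *for group $j$ specifies the response $X_{j,u,k}\in\Sigma$ to the $k$-th query to $(j,u)$, for all $u$ and $k$. A mechanism is* fixed-coin $(\varepsilon,\delta)$-DP *if it is $(\varepsilon,\delta)$-DP, over its own coins, under arbitrary replacement of one group's table.*

Accuracy and cost are still measured with independent entries $X_{j,u,k}\sim p_j(\cdot\mid u)$. Averaging over tables shows that fixed-coin privacy implies ordinary privacy.

### 4.2 Main Results

**Theorem 3** (Fixed-Coin Lower Bound). *Let $|\Sigma|=2$, $\varepsilon\in(0,1]$ and $\delta\le\varepsilon^2/n$. Every faithful fixed-coin $(\varepsilon,\delta)$-DP mechanism has cost at least $n^{3/2}/(4000\,m\varepsilon)$.*

Such a mechanism therefore needs $\tilde\Omega(\sqrt n/\varepsilon)$ groups to reach cost $\tilde O(n)$. The exponent $3/2$ is attainable with few groups.

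**Theorem 4** (Fixed-Coin Upper Bound). *Let $V=|\Sigma|$, and take $\varepsilon,\delta,\eta,m$ as in Theorem 2(a), with $B=[m]$. There is a fixed-coin $(\varepsilon,\delta)$-DP mechanism of cost $\tilde O\big(mV^2(n/\eta)^{3/2}\big)$ whose output is within total variation distance $O(\eta+\bar H^2\log(1/\delta))$ of the mixture $\frac1m\sum_jp_j$ of answer distributions.*

The number of groups, the dependence on $V$, and the use of prefixes are also constrained.

**Theorem 5** (Remaining Lower Bounds). *Consider a faithful $(\varepsilon,\delta)$-DP mechanism with $\varepsilon\le1$ and $m,V\ge2$.*

*(a) Its cost is at least $0.9n$, and $e^{m\varepsilon}\ge0.95/(2^{-n}+\delta/\varepsilon)$.*

*(b) If $|\Sigma|\ge V+1/\delta$ and $\delta\le1/(220\,nV^2m^2)$, its cost is $\Omega(nV/m)$.*

*(c) If it can sample only whole answers, and $m(\delta+e\,2^{-n/2})\le1/10$, it needs $\Omega(2^{n/4})$ samples in expectation.*

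Appendices C and D prove Theorems 3–5. Together with Theorem 2(a), they give the separation.

**Corollary 1.** *Let $|\Sigma|=2$, fix $\varepsilon\in(0,1]$, and take $\delta=n^{-2}$ and $C\log n/\varepsilon\le m\le\operatorname{polylog}n$. The optimal cost of a faithful $(\varepsilon,\delta)$-DP mechanism is $\tilde\Theta(n)$. Under fixed-coin privacy it is $\tilde\Theta(n^{3/2})$.*

## 5 Conclusion

Answer-level privacy can be enforced from next-token samples at a cost nearly linear in the answer length. In the setting of Corollary 1, the model's own randomness saves a factor $\tilde\Theta(\sqrt n)$ in queries.

**Limitations and future work.** These results are asymptotic. The constants are large, and we report no experiments. SPD-RAG needs an API that continues a supplied prefix and samples independently across calls. It tolerates less disagreement than an exact test: Theorem 2(a) loses a factor $\log(1/\delta)$, and Theorem 2(b) needs more groups. We have not determined the optimal dependence of the query cost on $m$, or on $V$ under fixed-coin privacy.

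# A Analysis of the Similarity Test

Since $1-e^{-z/2}\ge z/\sqrt8$ on $[0,1]$, nonnegative numbers $x,x'$, not both zero, satisfy

$$(\sqrt x-\sqrt{x'})^2\ge\tfrac18\max\{x,x'\}\min\{1,|\log(x/x')|\}^2. \tag{1}$$

Fix groups $i\ne j$ and omit the subscripts on $\Lambda,\hat\Lambda,\Delta$. Let $\lambda_t=\log\big(p_i(y_t\mid y_{<t})/p_j(y_t\mid y_{<t})\big)$, and let $h_t^2$ be the $t$-th term of $\Delta$.

**Lemma 1.** *For $y\sim p_i$, with probability at least $1-\nu/2$,*

$$\Big|\sum_t\lambda_t\mathbf 1\{|\lambda_t|\le a\}\Big|+3a\,\#\{t:|\lambda_t|>a\}\le aL+\frac{400\Delta}a. \tag{2}$$

*Proof.* Condition on $y_{<t}$. Let $P,Q$ be the two next-token distributions. Let $G$ be the set of tokens with $P(x)>0$ and $|\log(P(x)/Q(x))|\le a$. Since $a\le1$, (1) gives

$$P(G^c)\le16h_t^2/a^2,\qquad \mathbb E[\lambda_t^2;G]\le16h_t^2 .$$

Using $|P-Q|\le2\sqrt{\max\{P,Q\}}\,|\sqrt P-\sqrt Q|$ on $G^c$, it also gives $|P(G^c)-Q(G^c)|\le12h_t^2/a$.

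We have $\mathbb E[1-e^{-\lambda_t};G]=P(G)-Q(G)$, and $|z-(1-e^{-z})|\le z^2$ for $|z|\le1$. Hence $|\mathbb E[\lambda_t;G]|\le28h_t^2/a$.

Fix a sign. Put $W_t=\pm\lambda_t$ on $G$ and $W_t=3a$ elsewhere. As $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E[e^{W_t/a}\mid y_{<t}]\le1+\big(28+16+16(e^3-1)\big)h_t^2/a^2\le e^{400h_t^2/a^2}.$$

Each $h_t$ is determined by $y_{<t}$, so $\mathbb E\exp\big(\sum_tW_t/a-400\Delta/a^2\big)\le1$. Markov's inequality bounds the failure probability for each sign by $e^{-L}\le\nu/4$. □

**Lemma 2.** *Fix $y$ with $p_i(y),p_j(y)>0$, and let the token scores run without aborting. With probability at least $1-\nu/2$, all of the following hold:*

- *$|\hat\lambda_t-\lambda_t|\le a$ for every $t$;*
- *if $\Delta\le D$, there are at most $\ell/4$ alarms;*
- *if $\Delta>256D$, there are more than $\ell/4$ alarms.*

*Proof.* Consider a sum of $\kappa$ i.i.d. geometric variables. It exceeds $z\ge1$ times its mean, or falls below $z\le1$ times its mean, with probability at most $e^{-\kappa(z-1-\log z)}$ [14]. Take $z=e^{\pm a/2}$. Each token score is then within a factor $e^{a/2}$ of the true probability, except with probability $2e^{-\kappa a^2/10}\le2e^{-\ell/10}$.

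The empirical distribution $\hat P$ of $N$ samples from a distribution $P$ with support at most $V$ satisfies $\Pr[\mathrm{KL}(\hat P\|P)>x]\le(N+1)^Ve^{-Nx}$ [9, Chapter 11]. In an audit round, $N\ge16V\ell/\theta$. Also $N\le nV\ell/a^2+1$, so $\log(N+1)\le\ell$. Take $x=\theta/8$ and use $h^2\le\mathrm{KL}/2$. Then $h(\hat P,P)\le\sqrt\theta/4$, except with probability $e^{-\ell}$.

When all $2n\ell$ empirical distributions are this accurate, the triangle inequality gives, in each round,

$$\mathbf 1\{\theta\le h_t^2/4\}\le\mathbf 1\{\text{alarm}\}\le\mathbf 1\{\theta\le4h_t^2\}.$$

The outer indicators are independent across rounds. If $\Delta\le D$, the right-hand ones have total mean at most $\ell\Delta/(16D)\le\ell/16$. If $\Delta>256D$, the left-hand ones have total mean at least

$$\ell\sum_t\Big(\min\Big\{1,\frac{h_t^2}{256D}\Big\}-\frac1{2n}\Big)\ge\frac\ell2 .$$

By Chernoff bounds, the relevant sum is on the wrong side of $\ell/4$ with probability $e^{-\Omega(\ell)}$. For large $C$, the failure probabilities add up to at most $\nu/2$. □

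**Lemma 3** (Soundness and Completeness). *Draw $y\sim p_i$ and then the sketches. Outside an event of probability $\nu$:*

*(S) if $i$ and $j$ are adjacent, then $p_i(y)\le e^{\gamma+2w}p_j(y)$;*

*(C) if neither aborts, $|\Lambda|\le\gamma$ and $\Delta\le D$, then they are adjacent.*

*Moreover, group $i$ aborts with probability at most $\eta$.*

*Proof.* If $p_j(y)=0$, then $j$ aborts and both implications are vacuous. Otherwise, assume the conclusions of Lemmas 1 and 2.

A position with $|\lambda_t|\le a$ is omitted from $\hat\Lambda$. Any other position contributes an error of at most $a$ if it is kept, and at most $3a$ if it is omitted. So $|\hat\Lambda-\Lambda|$ is at most the left side of (2). When $\Delta\le256D$, this is at most $102401\sqrt{DL}\le w$.

Adjacency forces $\Delta\le256D$, which proves (S). The hypotheses of (C) give at most $\ell/4$ alarms and $|\hat\Lambda|\le\gamma+w$.

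Finally, the token scores of group $i$ need $\kappa\sum_t\mathbb E[1/p_i(y_t\mid y_{<t})]\le\kappa nV$ queries in expectation. Markov's inequality bounds the abort probability. □

**Lemma 4.** *Let $H^2=H^2(p_i,p_j)$ and $y\sim p_i$. Then $\Pr[|\Lambda|>1]\le16H^2$, and*

$$\Pr[\,|\Lambda|\le\gamma\text{ and }i,j\text{ are not adjacent}\,]\le\frac{e^{\gamma/2}H^2}{e^D-1}+(1+e^\gamma)\eta+\nu. \tag{3}$$

*Proof.* The first claim follows from (1), applied to whole answers.

For the second we use the factorization behind the Hellinger process [13]. Let $R$ be the model with $R(\cdot\mid u)\propto\sqrt{p_i(\cdot\mid u)p_j(\cdot\mid u)}$, chosen arbitrarily where this vanishes. Then

$$\sqrt{p_i(y)p_j(y)}=R(y)A(y),\qquad A=\prod_t(1-h_t^2)\le e^{-\Delta}.$$

In particular, $\mathbb E_R[1-A]=H^2$. If $\Delta>D$, then $A\le(1-A)/(e^D-1)$. If $|\Lambda|\le\gamma$, then $p_i(y)\le e^{\gamma/2}R(y)A(y)$. Thus the first term of (3) bounds $\Pr[|\Lambda|\le\gamma,\ \Delta>D]$.

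Group $i$ aborts with probability at most $\eta$. Changing measure to $p_j$ shows that $\Pr[|\Lambda|\le\gamma,\ j\text{ aborts}]\le e^\gamma\eta$. Part (C) of Lemma 3 completes the proof. □

# B Privacy and Answer-Rate Guarantees

**Lemma 5.** *Core numbers have the following properties.*

*(i) Changing the edges at one vertex changes every other core number by at most $1$.*

*(ii) A vertex of core number $c$ has at least $c$ neighbors of core number at least $c$.*

*(iii) Let $B$ be a vertex set, and let $f_j|B|$ count the vertices of $B\setminus\{j\}$ not adjacent to $j$. If $i\in B$, $f_i\le1/4$, and the average $\bar f$ of $f_j$ over $B$ is at most $1/16$, then $\tau_i\ge|B|/2-1$.*

*Proof.* For (i), delete the changed vertex from a witnessing subgraph. For (ii), take the neighbors in a witnessing subgraph. For (iii), the set $\{j\in B:f_j\le1/4\}$ contains $i$ and omits at most a quarter of $B$. Its minimum degree is therefore at least $|B|/2-1$. □

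### B.1 Proof of Theorem 1

The cost was computed in Section 3.2. Let $\pi(c)=(1-\psi)\Pr[c+Z\ge K]$. This function is nondecreasing, and $\pi(r)\le\beta^{-(K-r)}$. Shifting $Z$ by one changes its probabilities by at most a factor $\beta$. Hence changing $c$ by one changes each of $\pi(c)$ and $1-\pi(c)$ by at most that factor.

Suppose two ensembles differ in group $1$, and mark the second with primes. Given $y$, the law of the graph does not depend on the seed. Therefore

$$\Pr[\text{output}=y]=\frac1m\sum_ip_i(y)\,\mathbb E[\pi(\tau_i)\mid y].$$

For each $y$, couple the audit levels and the sketches of groups $2,\dots,m$. Lemma 5(i) gives $|\tau_i-\tau_i'|\le1$ for $i\ge2$.

**Passing case.** Let $S$ be a set of answers. Let $M$ be the contribution of the seeds $i\ge2$ to $\Pr[S]$. By the coupling, $M\le\beta\Pr'[S]$. Split the contribution of seed $1$ into three parts.

1. Outcomes with $\tau_1<r$ contribute at most $\pi(r)/m$.
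2. Outcomes in which some neighbor $j$ of group $1$ has $p_1(y)>e^{\gamma+2w}p_j(y)$ contribute at most $(m-1)\nu/m$, by (S).
3. On every remaining outcome, Lemma 5(ii) supplies $r$ neighbors $j$ with $\pi(\tau_j)\ge\pi(\tau_1)$. Consequently
$$p_1(y)\pi(\tau_1)\le\frac{e^{\gamma+2w}}r\sum_{j\ge2}p_j(y)\pi(\tau_j),$$
and these outcomes contribute at most $e^{\gamma+2w}M/r$.

Adding the parts gives $\Pr[S]\le\beta(1+e^{\gamma+2w}/r)\Pr'[S]+\delta$.

**Rejection case.** The coupling gives $\Pr[\perp]\le\beta\Pr'[\perp]+1/m$. Since $\Pr'[\perp]\ge\psi$, this is at most $(\beta+1/(m\psi))\Pr'[\perp]$.

For a general output set, add the two bounds. □

### B.2 Proof of Theorem 2

In both parts, set

$$\nu=\min\{\delta/2,\eta\},\quad\beta=e^{\varepsilon/2},\quad\psi=\eta,\quad r=\lceil2e^{\gamma+2w}/\varepsilon\rceil,\quad K=r+\lceil\tfrac2\varepsilon\log\tfrac2\delta\rceil .$$

If $m\ge2/(\varepsilon\eta)$, Theorem 1 gives $(\varepsilon,\delta)$-DP. A seed with core number at least $K^*=K+\frac2\varepsilon\log\frac1\eta$ is rejected with probability at most $2\eta$.

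**Part (a).** Take $\gamma=1$ and $D=c/\log(8/\delta)$, with an absolute constant $c$ small enough that $w\le1/2$. Then $|B|/2-1\ge K^*$.

Write $H_{ij}^2=H^2(p_i,p_j)$. By Lemma 4, under $y\sim p_i$ a pair of distinct groups $i,j$ is nonadjacent with probability at most

$$\varphi_{ij}=O\big(\eta+H_{ij}^2\log(1/\delta)\big).$$

Under the same law, a pair $j,j'$ is nonadjacent with probability at most $16H_{ij}^2+e\,\varphi_{jj'}$. To see this, change measure to $p_j$ on the event $|\Lambda_{ij}|\le1$.

Averaging over a uniform seed $i\in B$ shows that $\mathbb Ef_i$ and $\mathbb E\bar f$ are both $O(\eta+\bar H^2\log(1/\delta))$. Markov's inequality and Lemma 5(iii) finish the proof.

**Part (b).** Let $\varphi$ be the right side of (3) with $H^2=1$. Let $B$ be the seed's bin, and let $E$ be the event $|B|\ge\rho m$. Every $j\in B$ has $|\Lambda_{ij}|\le\gamma$, so summing (3) over $j$ gives $\mathbb E[f_i;E]\le\varphi/\rho$.

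Given $y$, the graph and $B$, each member of $B$ is the seed with probability at least $e^{-\gamma}/|B|$. Hence $\mathbb E[\bar f;E]\le e^\gamma\varphi/\rho$. By Markov's inequality and Lemma 5(iii),

$$\Pr[E,\ \tau_i<\rho m/2-1]\le20e^\gamma\varphi/\rho .$$

Choose constants $D$ large and $\eta$ small so that $20e^\gamma\varphi/\rho+2\eta\le\eta_0$. Then $w=O(\sqrt{\log(1/\delta)})$. For large $C'$, the assumption on $m$ gives $\rho m/2-1\ge K^*$ and $m\ge2/(\varepsilon\eta)$. □

# C Fixed-Coin Privacy

### C.1 Proof of Theorem 3

We use fingerprinting [7], with an identity of the kind used in [6]. The additional difficulty is that the mechanism chooses, adaptively and in secret, how much of each table to read.

If $m\varepsilon>\sqrt n/40$, the claim follows from the $0.9n$ bound of Theorem 5(a), whose proof uses only faithfulness. Otherwise put $s=\lfloor n/(40m\varepsilon)^2\rfloor\ge1$.

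Let $\Sigma=\{\pm1\}$. For each prefix $u$, draw $\mu_u$ independently and uniformly from $[-1,1]$. Give all groups the model $p_\mu$ whose next token at $u$ has mean $\mu_u$.

Let $Y$ be the output, with $\perp$ replaced by a fixed string, and write $\mu_t=\mu_{Y_{<t}}$. Let $N_{j,u}$ count the queries to $(j,u)$. The quantity $T=\mathbb E\sum_{j,u}N_{j,u}$ is at most the cost, and we may assume it is finite.

**The output correlates with the entries read.** Define

$$S_u=\sum_j\sum_{k\le N_{j,u}}(X_{j,u,k}-\mu_u).$$

Condition on the mechanism's *view*: its coins and all the responses it received. The posterior density of $\mu_u$ is proportional to $g(z)=(1+z)^{b_+}(1-z)^{b_-}$, where $b_\pm$ count the two responses at $u$. At $z=\mu_u$ we have $(1-z^2)g'(z)=S_u\,g(z)$.

The function $(x-z)(1-z^2)g(z)$ vanishes at $z=\pm1$. Integrating its derivative gives, for either token $x$,

$$\mathbb E[(x-\mu_u)S_u\mid\text{view}]=\mathbb E[1-\mu_u^2+2\mu_u(x-\mu_u)\mid\text{view}].$$

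The view determines $Y$, so we may take $u=Y_{<t}$ and $x=Y_t$. If $Y$ had law exactly $p_\mu$ given $\mu$, the quantity on the right would have mean $2/3$. It always lies in $[-4,4/3]$. Faithfulness therefore implies

$$\mathbb E\sum_t(Y_t-\mu_t)S_{Y_{<t}}\ge\Big(\frac23-\frac{16}3\cdot\frac1{20}\Big)n=0.4n. \tag{4}$$

**Late entries contribute little.** Fix $(j,u)$ and split the indices beyond $s$ into blocks $(2^ls,2^{l+1}s]$, for $l\ge0$. Whether the mechanism enters a block is decided before it reads any entry of that block. Given $\mu$, this event is thus independent of the block's entries.

By Doob's $L^2$ inequality, the largest absolute centered partial sum in block $l$ has mean at most $2\sqrt{2^ls}$. The block is entered with probability at most $\mathbb EN_{j,u}/(2^ls)$. Hence

$$\mathbb E\Big|\sum_{s<k\le N_{j,u}}(X_{j,u,k}-\mu_u)\Big|\le\sum_{l\ge0}\frac{2\,\mathbb EN_{j,u}}{\sqrt{2^ls}}\le\frac{7\,\mathbb EN_{j,u}}{\sqrt s}. \tag{5}$$

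Define

$$F_j(y)=\sum_t(y_t-\mu_{y_{<t}})\sum_{k\le s}(X_{j,y_{<t},k}-\mu_{y_{<t}}).$$

Unread entries are centered given $\mu$ and the view, so they contribute nothing to $\mathbb EF_j(Y)$. Sum (5) over all $(j,u)$ and use $|Y_t-\mu_t|\le2$. With (4), this gives

$$\sum_j\mathbb EF_j(Y)\ge0.4n-14T/\sqrt s. \tag{6}$$

**Privacy bounds the early entries.** Let $Y'$ be the output when table $j$ is replaced by an independent copy given $\mu$. The function $F_j$ still uses the original table.

Given $\mu$ and $Y'$, the value $F_j(Y')$ is a sum of $ns$ independent centered terms, each of variance at most $4$. So $\mathbb EF_j(Y')=0$ and $\mathbb E|F_j(Y')|\le2\sqrt{ns}$.

Now fix $\mu$ and all the tables, and apply fixed-coin privacy to the positive and negative parts of $F_j$. Since $|F_j|\le4ns$, averaging yields

$$\mathbb EF_j(Y)\le(e^\varepsilon-1)\,\mathbb E|F_j(Y')|+8\delta ns\le4\varepsilon\sqrt{ns}+8\delta ns .$$

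Our choice of $s$ and the bound on $\delta$ make the sum over $j$ at most $0.2n$. By (6), $T\ge n\sqrt s/70$. Finally, $\sqrt s\ge\sqrt n/(40\sqrt2\,m\varepsilon)$. □

### C.2 Sampling from a Table without Reading All of It

To obtain fixed-coin privacy, we turn each table into a model that we sample with our own coins. The empirical distribution of about $n$ entries per prefix would be accurate enough, but reading those entries costs $n^2$ in total. The next lemma samples that distribution while reading about $\sqrt n$ entries on average. It is in the spirit of randomized multilevel estimation [18].

**Lemma 6.** *Let $|\Sigma|=V$ and $N=2^J\ge2$. There is a randomized procedure that reads an initial segment of any sequence $x_1,\dots,x_N\in\Sigma$ and returns a token, with the following property. For every distribution $P$, an i.i.d. sequence from $P$ is* good *with probability at least $1-1/N$. On each good sequence, the returned token has exactly the sequence's empirical distribution, and $\tilde O(\sqrt{VN})$ entries are read in expectation.*

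*Proof.* Let $b=\lceil C\log(2NV)\rceil$. Let $P_l$ be the empirical distribution of the first $2^l$ entries. Let $I(x)$ be the position of the $b$-th occurrence of $x$, or $\infty$ if there is none. Put

$$M_l(x)=\min\{I(x),2^l\},\qquad\sigma_l(x)=\sqrt{M_l(x)/2^l}.$$

Computing $\sigma_l(x)$ requires reading only $M_l(x)$ entries. Start from $x=x_1$. For $l=0,\dots,J-1$:

1. Draw $U$ uniformly from $[0,1]$. If $U>\sigma_l(x)$, keep $x$ and go to the next level.
2. Otherwise read the first $2^{l+1}$ entries. If $U<1-P_{l+1}(x)/P_l(x)$, replace $x$ by a draw proportional to $(P_{l+1}-P_l)_+$.

Return $x$. The current token always occurs among the first $2^l$ entries, so the procedure is defined on every sequence.

Call a sequence good if, for every $x$ and $k\le N$, the number of occurrences of $x$ among the first $k$ entries is within $\big(\sqrt{bkP(x)}+b\big)/20$ of $kP(x)$. Bernstein's inequality and a union bound give the claimed probability. Fix a good sequence.

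**Exactness.** Suppose $I(x)\le2^l$. Goodness at $k=I(x)$ gives $b/2\le I(x)P(x)\le2b$. Goodness at $k=2^l$ and $k=2^{l+1}$ then shows that $P_l(x)$ and $P_{l+1}(x)$ both lie in $(1\pm\sigma_l(x)/5)P(x)$. Hence

$$1-P_{l+1}(x)/P_l(x)\le\sigma_l(x).$$

This also holds when $I(x)>2^l$, since then $\sigma_l(x)=1$. So step 1 never suppresses a move, and $x$ is replaced with probability exactly $(1-P_{l+1}(x)/P_l(x))_+$. This transition carries $P_l$ to $P_{l+1}$. By induction, the output has law $P_J$.

**Cost.** We claim that $P_l(x)M_l(x)\le3b$ for all $x$. If $I(x)>2^l$, the left side counts fewer than $b$ occurrences. Otherwise it is at most $1.2\,P(x)I(x)\le2.4b$.

Thus $\mathbb E_{x\sim P_l}M_l(x)\le3bV$. The expected number of entries read at level $l$ is at most

$$\mathbb E\big[M_l+2^{l+1}\sigma_l\big]\le3\,\mathbb E\sqrt{2^lM_l}\le3\sqrt{3bV2^l}.$$

Summing over $l$ proves the lemma. □

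### C.3 Proof of Theorem 4

Let $N\ge2$ be the least power of two that is at least $nV\log(1/\delta)/\eta$. Let $\tilde p_j(\cdot\mid u)$ be the output law of Lemma 6 on $X_{j,u,1},\dots,X_{j,u,N}$. Run Algorithm 1 on $\tilde p_1,\dots,\tilde p_m$ with the parameters of Theorem 2(a). Answer each of its queries by running Lemma 6 with fresh coins, storing the entries already read.

**Privacy.** For arbitrary fixed tables, each $\tilde p_j$ is a model determined by table $j$ alone. Theorem 2(a) therefore gives fixed-coin privacy.

**Accuracy.** The empirical distribution $P_J$ of $N$ samples from $P$ is unbiased, and $\mathbb Eh^2(P_J,P)\le\mathbb E\chi^2(P_J\|P)\le V/N$. Allowing for bad sequences, we get

$$\mathbb Eh^2\big(\tilde p_j(\cdot\mid u),p_j(\cdot\mid u)\big)\le2V/N,$$

and $\mathbb E\tilde p_j(\cdot\mid u)$ is within total variation distance $1/N$ of $p_j(\cdot\mid u)$.

Entries at different prefixes are independent. So both $\mathbb E\tilde p_j(y)$ and $\mathbb E\sqrt{\tilde p_j(y)p_j(y)}$ factor over positions. The first factorization shows that the candidate answer is within total variation distance $n/N=O(\eta)$ of $\frac1m\sum_jp_j$. Summing the second over $y_n,\dots,y_1$ in turn gives

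$$\mathbb EH^2(\tilde p_j,p_j)\le2nV/N\le2\eta/\log(1/\delta).$$

Apply Theorem 2(a) given the tables, use the triangle inequality for $H$, and average. The rejection probability is $O(\eta+\bar H^2\log(1/\delta))$.

**Cost.** Given the tables, Algorithm 1 makes $\tilde O(mnV/\eta)$ queries in expectation. Each query to a good sequence reads $\tilde O(\sqrt{VN})$ entries in conditional expectation.

Only the $mn$ sequences at prefixes of the candidate are touched. Whether the candidate reaches $u$ is independent of the entries at $u$. Each touched sequence is therefore bad with probability at most $1/N$, and it costs at most $N$ reads in total. Bad sequences add at most $mn$ to the expected cost. The total is $\tilde O\big(mV^2(n/\eta)^{3/2}\big)$. □

# D Proof of Theorem 5

Say that a query at a prefix of length $t-1$ has *level* $t$.

**Part (a).** Draw $x$ uniformly from the strings on two fixed tokens. Let every group answer each level-$t$ query with $x_t$. If some level is never queried, the output equals $x$ with conditional probability at most $1/2$. Faithfulness thus forces all $n$ levels to be queried with probability at least $0.9$.

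On any fixed ensemble, some such string $x$ is output with probability at most $2^{-n}$. Changing all $m$ groups to the model for $x$ raises this probability to at least $0.95$. Applying DP $m$ times gives $0.95\le e^{m\varepsilon}(2^{-n}+\delta/\varepsilon)$.

**Part (b).** For each level $t$, choose a random list of $V$ distinct tokens. Every group answers a level-$t$ query by drawing a uniform index into this list. Put $r=\lceil\log V/\log(e^2m)\rceil+1\ge2$.

Fix a level $t$, an index with token $x$, and a set $J$ of fewer than $r$ groups. Let $E$ be the event that $Y_t=x$ and no group outside $J$ returned $x$ at level $t$.

In the groups outside $J$, replace $x$ by one uniformly random token $x'$ that is not in the list. Couple the two runs by their indices. This shows that $\Pr[E]$ is at most the probability that $Y_t=x$ in the modified ensemble.

Now make the same replacement in $J$. Given the resulting ensemble, $x$ is uniform over $|\Sigma|-V$ tokens, so $Y_t=x$ has probability at most $\delta$. Applying DP $|J|$ times gives $\Pr[E]\le re^{r-1}\delta\le e^{2r}\delta$.

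There are at most $nVm^r$ such events. Their union has probability at most

$$nV(e^2m)^r\delta\le e^4nV^2m^2\delta\le1/4.$$

By faithfulness, with probability at least $0.7$, every level has a token that was returned at least $r$ times.

Let $k=V^{1-1/r}/3$. At a given level, some index appears $r$ times within the first $\lfloor k\rfloor$ queries with probability at most $k^rV^{1-r}\le1/9$. By Markov's inequality, this happens at half or more of the levels with probability at most $2/9$. So at least $nk/2$ queries are made with probability greater than $0.4$. Since $V^{1/r}\le e^2m$, the cost is $\Omega(nV/m)$.

**Part (c).** Let each group's answer be a uniformly chosen entry of a list of $M=2^{\lfloor n/2\rfloor}$ independent uniform binary strings. In the first experiment all groups share one list. In the second they have independent lists.

Suppose the expected number of samples is at most $\sqrt M/100$. Then at most $\sqrt M/10$ samples are taken with probability at least $0.9$. Among that many samples, an index repeats with probability at most $1/200$. The two experiments can be coupled to agree until an index repeats.

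In the first experiment, the output lies in the list with probability at least $0.95$. It equals an unsampled entry with probability at most $M2^{-n}\le0.04$. By the coupling, the output in the second experiment lies in some group's list with probability greater than $1/2$.

On the other hand, replace list $j$ by an independent copy and apply DP. The output lies in list $j$ with probability at most $eM2^{-n}+\delta$. The sum over $j$ is at most $1/10$, a contradiction. □
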